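# Sharp storage capacities of Hopfield networks and Dense Associative Memories with Ising patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associative memories are best understood when the entries of each pattern are independent, whereas texts and images are spatially correlated. De Marzo and Iannelli used a signal to noise argument to estimate the capacity of networks that store configurations of an Ising chain, for two-body and odd-body interactions. We treat the problem rigorously for every interaction order $p$ and every dimension. Throughout the high-temperature phase we find the exact density of unstable neurons and the sharp thresholds for error-free storage. For odd $p$ this corrects their phase boundary. For even $p\ge4$, arbitrarily weak correlations reduce the capacity of $N$ neurons from order $N^{p-1}$ to order $N^{p/2}$. For two-dimensional patterns we cover all temperatures. At the critical point the capacity is of order $N^{(p-1)/4}$ for odd $p$ and $N^{(2p-1)/16}$ for even $p$, which gives $N^{3/16}$ for the Hopfield network. In the ordered phase it is bounded.

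## I. Introduction

The Hopfield network [1] stores $K$ binary patterns in the pair couplings of $N$ neurons. With independent unbiased entries, the replica method predicts retrieval with few errors up to $K\approx0.14N$ [2], and Newman proved that a linear number of patterns can be stored in this sense [3]. If no error is allowed, the threshold for a given pattern is $N/(2\ln N)$ [4,5]. Dense Associative Memories (DAMs) use $p$-body couplings, and their capacities are of order $N^{p-1}$ with errors and $N^{p-1}/\ln N$ without [3,6].

Less is known when the entries of a pattern are correlated. Löwe proved lower bounds on the Hopfield capacity for patterns generated by a Markov chain [7]. Error-free storage was later studied for Ising patterns [8] and, in DAMs, for Curie–Weiss patterns [9]. Monasson considered optimal rather than Hebbian couplings [10]. The recent analyses [11,12] concern correlations between different patterns.

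The closest work is that of De Marzo and Iannelli [13]. They draw the patterns from an Ising chain and compare the mean of the local field with its standard deviation. This gives a non-rigorous phase boundary for $p=2$ and for odd $p$. They do not treat even $p\ge4$, and they pose two-dimensional patterns as an open problem.

Here we study the same stability problem by conditioning on the pattern to be retrieved. The crosstalk then splits into a centred noise and a drift, and the drift is present only for even $p$. Comparing each with the signal gives matching upper and lower bounds on the capacity. To our knowledge, the sharp constants, the $N^{p/2}$ law and the critical exponents are new.

The material is arranged as follows.

- Sec. II defines the model and separates signal, drift and noise.
- Sec. III treats the Hopfield network in the high-temperature phase.
- Sec. IV treats DAMs of odd and even order.
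- Sec. V treats critical and ordered two-dimensional patterns.
- Sec. VI concludes. The proofs are in Appendices A–D.

## II. Signal and noise for Ising patterns

Let $\Lambda=\{1,\dots,L\}^d$ and $N=L^d$. The patterns $\xi^1,\xi^2,\dots$ are independent samples of the nearest-neighbour Ising ferromagnet on $\mathbb Z^d$, restricted to $\Lambda$. We use the infinite-volume free state at zero field and inverse temperature $\beta$. For $d=1$ this is the chain of [13]. The critical point of the Ising model is $\beta_c$, with $\beta_c=\infty$ for $d=1$.

The parameters $d$, $\beta$ and $p\ge2$ are fixed as $L\to\infty$, and we set $q=p-1$. "W.h.p." means with probability tending to one. The letters $c,c',c_k$ denote positive constants independent of $N$ and $K$.

We write $\langle\cdot\rangle$ for the average over one pattern $\xi$, and $C(x)=\langle\xi_0\xi_x\rangle$. The law of $\xi$ is invariant under translations and under $\xi\to-\xi$, and it satisfies the FKG inequality. The Griffiths and Gaussian inequalities [14,15] give

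$$\prod_{a=1}^kC(x_{2a-1}-x_{2a})\le\langle\xi_{x_1}\cdots\xi_{x_{2k}}\rangle\le\sum_{\text{pairings }\pi}\ \prod_{\{a,b\}\in\pi}C(x_a-x_b).\tag{1}$$

As in [13], a neuron is updated to the sign of its local field

$$h_i(\sigma)=N^{-q}\sum_{\mu=1}^K\xi_i^\mu\sum^{*}_{j_1,\dots,j_q}\prod_{a=1}^q\xi^\mu_{j_a}\sigma_{j_a}.$$

The star restricts the sum to distinct sites of $\Lambda\setminus\{i\}$. Put $\Delta_i^\nu=\xi_i^\nu h_i(\xi^\nu)$. Site $i$ is a *fault* of $\xi^\nu$ if $\Delta_i^\nu\le0$, and a pattern without faults is *stored*. The fraction of faults of $\xi^1$ is denoted by $\varepsilon_N$.

We call $K^*$ the *threshold* of an event if, for every $\delta>0$, its probability tends to one whenever $K\le(1-\delta)K^*$ and to zero whenever $K\ge(1+\delta)K^*$.

For $N-1$ signs with sum $s$, the starred sums $P_k$ of order $k$ satisfy $P_{k+1}=sP_k-k(N-k)P_{k-1}$. Hence $P_q=N^{q/2}H_N(s/\sqrt N)$, where the polynomial $H_N$ has degree $q$ and the parity of $q$. Its coefficients converge to those of the monic Hermite polynomial $\mathrm{He}_q$. Define

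$$S_B(\sigma)=N^{-1/2}\sum_{j\in B}\sigma_j\xi_j,\qquad Y_i(\sigma)=\xi_iH_N\big(S_{\Lambda\setminus\{i\}}(\sigma)\big),$$

and add a superscript $\mu$ when $\xi=\xi^\mu$. Then

$$\Delta_i^\nu=s_N+N^{-q/2}\,\xi_i^\nu\sum_{\mu\ne\nu}Y_i^\mu(\xi^\nu),\qquad s_N=\frac{(N-1)\cdots(N-q)}{N^q}\to1.\tag{2}$$

Given $\xi^\nu$, the summands are i.i.d. For odd $p$ they are symmetric, because $Y_i$ is odd in $\xi$.

For $\beta<\beta_c$ the function $C$ decays exponentially [16], and we set

$$\chi=\sum_xC(x),\qquad g=\sum_{x\ne0}C(x)^2,\qquad D=\xi_0\sum_{x\ne0}C(x)\xi_x.$$

For the chain, $\chi=e^{2\beta}$ and $g=2\sinh^2\beta$. Let $Z$ be an independent standard Gaussian, with distribution function $\Phi$. We use the identities $\mathbb E\,\mathrm{He}_{2k}(\sqrt{1+g}\,Z)=(2k-1)!!\,g^k$ and $\mathrm{He}_q^2=\sum_nn!\binom qn^2\mathrm{He}_{2q-2n}$, with $(-1)!!=1$. They give

$$V=V(g):=\mathbb E\,\mathrm{He}_q(\sqrt{1+g}\,Z)^2=\sum_{n=0}^qn!\binom qn^2(2q-2n-1)!!\,g^{q-n}\tag{3}$$

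and, for even $p$,

$$A=A(g):=\mathbb E\,\mathrm{He}_q'(\sqrt{1+g}\,Z)=(p-1)!!\,g^{p/2-1}.$$

Finally, let

$$u_i(\sigma)=\sum_{j\in\Lambda\setminus\{i\}}C(i-j)\sigma_j,\qquad Q(\sigma,\tau)=\frac1N\sum_{x,y\in\Lambda}C(x-y)\sigma_x\tau_y,\qquad g_\sigma=Q(\sigma,\sigma)-1.$$

**Lemma 1.** *Let $\beta<\beta_c$. Uniformly in $\sigma\in\{\pm1\}^\Lambda$ and $i,j\in\Lambda$, each moment of $Y_i=Y_i(\sigma)$ is bounded, and*

$$\langle Y_iY_j\rangle=V(g_\sigma)C(i-j)+o(1).$$

*For even $p$ we also have, uniformly,*

$$\sqrt N\langle Y_i\rangle=A(g_\sigma)u_i(\sigma)+o(1).$$

Thus the noise in (2) has size $\sqrt{K/N^{p-1}}$, and for even $p$ the drift has size $K/N^{p/2}$.

## III. Hopfield network with short-range correlated patterns

For $p=2$, drift and noise reach the size of the signal at the same load.

**Theorem 1.** *Let $p=2$, $d\ge1$ and $0<\beta<\beta_c$.*

*(a) If $K/N\to\alpha\in(0,\infty)$, the empirical distribution of $(\Delta_i^1)_{i\in\Lambda}$ converges weakly, in probability, to the law of $1+\alpha D+\sqrt{\alpha(1+g)}\,Z$. In particular, in probability,*

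$$\varepsilon_N\to\mathbb E\,\Phi\left(-\frac{1+\alpha D}{\sqrt{\alpha(1+g)}}\right).$$

*(b) The thresholds for storing $\xi^1$ and for storing all the patterns are, respectively,*

$$\frac N{2(1+g)\ln N}\qquad\text{and}\qquad\frac N{4(1+g)\ln N}.$$

For the chain, correlations therefore divide the error-free capacity by exactly $\cosh2\beta$.

Part (a) replaces the two moments computed in [13] by the whole limiting law, which is not Gaussian. Its mean is $1+\alpha g$. The value $1+\alpha g/2$ found in [13] belongs to the neuron at the end of the chain.

## IV. Dense Associative Memories with short-range correlated patterns

For $p\ge3$, the parity of $p$ decides which part of the crosstalk limits the capacity.

**Theorem 2.** *Let $p\ge3$, $d\ge1$, $0<\beta<\beta_c$ and $\alpha\in(0,\infty)$.*

*(a) In probability,*

$$\varepsilon_N\to\begin{cases}\Phi\big(-1/\sqrt{\alpha V}\big)&\text{if $p$ is odd and }K/N^{p-1}\to\alpha,\\[2pt] \mathbb P(1+\alpha AD<0)&\text{if $p$ is even and }K/N^{p/2}\to\alpha.\end{cases}$$

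*(b) For odd $p$, the thresholds for storing $\xi^1$ and for storing all the patterns are, respectively,*

$$\frac{N^{p-1}}{2V\ln N}\qquad\text{and}\qquad\frac{N^{p-1}}{2pV\ln N}.$$

*For even $p$, both thresholds equal*

$$\frac{N^{p/2}}{(p-1)!!\,g^{p/2-1}(\chi-1)}.$$

Suppose that $p$ is odd and that a fault density $\varepsilon\in(0,1/2)$ is tolerated. Part (a) gives the exact phase boundary

$$\alpha_*(\beta)=\alpha_0\,\frac{q!}{V(g)},\qquad\alpha_0=\frac1{q!\,\Phi^{-1}(\varepsilon)^2}.$$

It decreases with $\beta$, by the Griffiths inequalities.

The boundary of [13] has the same form, but lacks the factor $(2q-2n-1)!!$ of (3). This factor counts the pairings of the indices that do not coincide. For $p=3$ the variance is $2+4g+3g^2$ rather than $2+4g+g^2$, and the corrected boundary for the chain is

$$\cosh2\beta=\tfrac13\left(1+\sqrt{6\alpha_0/\alpha-2}\right).$$

As $\beta\to\infty$ in the chain, omitting the factor overestimates the load $(2p-3)!!$ times.

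The gap between odd and even orders remains when the dynamics is iterated and errors are tolerated.

**Theorem 3.** *Let $p\ge3$, $d\ge1$ and $0<\beta<\beta_c$. The following holds for every sufficiently small $\delta>0$.*

*(a) Let $p$ be odd. There is $\alpha>0$ such that, if $K\le\alpha N^{p-1}$, then w.h.p. every sequence of single-neuron updates started at any pattern stays forever within Hamming distance $\delta N$ of it.*

*(b) Let $p$ be even. If $K/N^{p/2}\to\infty$, then w.h.p. no fixed point lies within Hamming distance $\delta N$ of $\xi^1$.*

## V. Networks with critical and ordered two-dimensional patterns

At the planar critical point $g$ and $\chi$ are infinite, and the order of the capacity changes.

**Theorem 4.** *Let $d=2$, $\beta=\beta_c$ and $p\ge2$. Set*

$$\kappa_p=\frac{p-1}4\quad(p\text{ odd}),\qquad\kappa_p=\frac{2p-1}{16}\quad(p\text{ even}).$$

*(a) If $K\le N^{\kappa_p-\delta}$ for some $\delta>0$, then w.h.p. all the patterns are stored.*

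*(b) If $K/N^{\kappa_p}\to0$, then $\varepsilon_N\to0$ in probability.*

*(c) If $K/N^{\kappa_p}\to\infty$, then $\varepsilon_N\to1/2$ in probability.*

Above the capacity, one parallel update thus reduces the overlap with the pattern to zero. The first exponents are $\kappa_2=3/16$, $\kappa_3=1/2$ and $\kappa_4=7/16$. A four-body network therefore stores fewer critical images than a three-body network.

The exponents have a simple origin. Two critical patterns have overlap of order $\ell=N^{-1/8}$, so the noise has size $\sqrt K\ell^q$. One pattern has magnetization of order $\ell^{1/2}$, and this leads to a drift of size $K\ell^{q+1/2}$. The main difficulty is part (c), where we must show that the crosstalk is rarely much smaller than these scales.

In the ordered phase the patterns behave like biased ones, for which a bounded Hebbian capacity was found in [17].

**Theorem 5.** *Let $d=2$ and $\beta>\beta_c$, and let $m=(1-\sinh^{-4}2\beta)^{1/8}$ be the spontaneous magnetization. If $(K-1)m^{2q}<1$, then w.h.p. all the patterns are stored. Along any sequence $K$ with $(K-1)m^{2q}>1$, w.h.p. $\xi^1$ is not stored.*

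## VI. Conclusions

Spatial correlations increase the noise in a Hebbian memory. For even interaction order they also create a drift, which aligns each neuron with its surroundings. In the high-temperature phase these two effects give exact fault densities and sharp storage thresholds in every dimension. For critical planar patterns they give new capacity exponents.

The fault densities above refer to one update, as does the signal to noise criterion of [13]. We have not determined the exact critical load of the iterated dynamics with errors, that is, the analogue of the constant $0.14$. The law of $\varepsilon_N$ when $K$ is comparable to $N^{\kappa_p}$ also remains open.

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).
3. C. M. Newman, Neural Networks **1**, 223 (1988).
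4. R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).
5. A. Bovier, J. Appl. Probab. **36**, 941 (1999).
6. D. Krotov and J. J. Hopfield, arXiv:1606.01164.
7. M. Löwe, Ann. Appl. Probab. **8**, 1216 (1998).
8. M. Löwe and F. Vermet, Statist. Probab. Lett. **75**, 237 (2005).
9. S. Upgang (2020), as reported in [13].
10. R. Monasson, J. Phys. I France **3**, 1141 (1993).
11. M. Stojnic, arXiv:2610.38437.
12. A. Callegaris and Y. Kabashima, arXiv:2610.40060.
13. G. De Marzo and G. Iannelli, arXiv:2207.05218.
14. S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge University Press, 2017).
15. C. M. Newman, Z. Wahrsch. Verw. Gebiete **33**, 75 (1975).
16. M. Aizenman, D. J. Barsky and R. Fernández, J. Stat. Phys. **47**, 343 (1987).
17. D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **35**, 2293 (1987).
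18. C. M. Newman, Commun. Math. Phys. **74**, 119 (1980).
19. B. Derrida, J. Physique Lett. **46**, L401 (1985).
20. B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model* (Harvard University Press, 1973).
21. H. Duminil-Copin, C. Hongler and P. Nolin, Commun. Pure Appl. Math. **64**, 1165 (2011).
22. A. Razborov and E. Viola, *Real advantage*, ACM Trans. Comput. Theory **5** (2013). See also Theorem 1.3 in R. Meka, O. Nguyen and V. Vu, arXiv:1507.00829.
23. F. Camia and C. M. Newman, Proc. Natl. Acad. Sci. USA **106**, 5457 (2009).
24. M. Aizenman, Commun. Math. Phys. **73**, 83 (1980).

## Appendix A: Detailed computations for the local field

In Appendices A–C we assume $0<\beta<\beta_c$.

We often use the Marcinkiewicz–Zygmund inequality. If $X_1,\dots,X_K$ are i.i.d. given $\mathcal F$ and $k\ge2$, then

$$\Big\|\sum_\mu\big(X_\mu-\mathbb E[X_\mu\mid\mathcal F]\big)\Big\|_k\le c_k\sqrt K\,\|X_1\|_k.\tag{A1}$$

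### Clustering

Let $f$ and $f'$ be functions of the spins in finite sets $E$ and $E'$, both bounded by $1$. The functions $\sum_{x\in E}\xi_x\pm f$ are increasing, and likewise for $f'$. As in [18], FKG then gives

$$|\mathrm{Cov}(f,f')|\le\sum_{x\in E,\,y\in E'}C(x-y).\tag{A2}$$

Any $k$ points of diameter $r>0$ can be split into two groups at distance at least $r/k$. The joint cumulant of their spins is a polynomial in moments, and it would vanish if the groups were independent. By (A2) it is $O(e^{-cr/k})$. Hence

$$\sum_{x_2,\dots,x_k}|\mathrm{cum}(\xi_{x_1},\dots,\xi_{x_k})|\le c_k.\tag{A3}$$

For fixed $z$, the same argument applies to the fields $\xi_x^1\xi^1_{x+z}$ and $\xi_x^1\xi^2_{x+z}$.

From (1) we also get, for real $a_x$,

$$\Big\langle\Big(\sum_xa_x\xi_x\Big)^{2k}\Big\rangle\le(2k-1)!!\,\Big(\chi\sum_xa_x^2\Big)^k.\tag{A4}$$

### Proof of Lemma 1

The moment bounds follow from (A4).

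Suppose that $|\Lambda\setminus B|=o(N)$. By (A3), the joint cumulants of order $k\ge3$ of $S_B(\sigma)$ and $S_B(\tau)$ are $O(N^{1-k/2})$. Their covariance is $Q(\sigma,\tau)+o(1)$. We obtain the following fact.

**(G)** Up to a uniform $o(1)$, each joint moment of $S_B(\sigma)$ and $S_B(\tau)$ equals that of a centred Gaussian pair with covariances given by $Q$.

By (A3), a cumulant of one or two single spins and $k\ge1$ copies of $S=S_B(\sigma)$ is $O(N^{-k/2})$. The moment–cumulant formula therefore gives

$$\langle\xi_i\xi_jS^k\rangle=C(i-j)\langle S^k\rangle+O(N^{-1/2}),\qquad\langle\xi_iS^k\rangle=k\langle\xi_iS\rangle\langle S^{k-1}\rangle+O(N^{-1}).$$

For $\langle Y_iY_j\rangle$, use the first identity with $B=\Lambda$, noting that removing one site changes $S$ by $N^{-1/2}$. For $\langle Y_i\rangle$, use the second with $B=\Lambda\setminus\{i\}$, where $\langle\xi_iS\rangle=N^{-1/2}u_i(\sigma)$. In both cases (G) concludes the proof. ∎

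### Typical patterns

For fixed $z$, the spatial averages of $\xi^1_x\xi^1_{x+z}$ and $\xi^1_x\xi^2_{x+z}$ have means $C(z)$ and $0$. By the summability of their cumulants, their fluctuations are $O(N^{-1/2})$ in every $L^k$.

Truncate the sum defining $Q$ to $|x-y|\le R$, and apply Markov's inequality with large $k$. Since $R$ is arbitrary, there is a sequence $\delta_N\to0$ such that w.h.p.

$$|g_{\xi^\nu}-g|\le\delta_N,\qquad|Q(\xi^\nu,\xi^\rho)|\le\delta_N\qquad\text{for all distinct }\nu,\rho\le N^p.$$

We call a pattern, or a pair of patterns, *typical* if it satisfies these bounds.

### Proof of Theorems 1(a) and 2(a)

Let $a=\alpha A$ for even $p$, and $a=0$ for odd $p$. Let $v=\alpha V$ if $p=2$ or $p$ is odd, and $v=0$ otherwise. For $p=2$ we have $A=1$ and $V=1+g$.

Condition on a typical $\sigma=\xi^1$. By (2) and Lemma 1,

$$\Delta_i^1=1+a\sigma_iu_i(\sigma)+W_i+o(1)$$

uniformly in $i$. Here $W_i$ is a sum of centred i.i.d. terms, and $\mathrm{Cov}(W_i,W_j)=v\sigma_i\sigma_jC(i-j)+o(1)$. The moment bounds allow us to apply Lyapunov's central limit theorem to $(W_i,W_j)$, uniformly in $i,j,\sigma$.

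Let $f$ be bounded and Lipschitz, and put $\bar f(t)=\mathbb Ef(1+at+\sqrt vZ)$. Since $C(i-j)\to0$ at large distance, the conditional variance of $N^{-1}\sum_if(\Delta_i^1)$ tends to zero. Its conditional mean is $N^{-1}\sum_i\bar f(\sigma_iu_i(\sigma))+o(1)$.

Truncating $u_i$ to a finite range and using (A2) shows that the empirical distribution of $\sigma_iu_i(\sigma)$ converges in probability to the law of $D$. Hence that of $\Delta_i^1$ converges to the law of $1+aD+\sqrt vZ$.

To deduce the limit of $\varepsilon_N$, we check that $D$ has no atoms. In the Fortuin–Kasteleyn (FK) representation, $\xi$ is obtained by giving independent fair signs to the clusters of a bond configuration. For $\beta<\beta_c$ all clusters are finite. Given the clusters, $D$ is thus a constant plus an infinite series of independent signs with positive coefficients. By the Littlewood–Offord inequality, such a series has no atoms. ∎

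The proof also covers $\alpha=\infty$. Divide $\Delta_i^1$ by $\sqrt{K/N^q}$ for odd $p$, and by $K/N^{p/2}$ for even $p$. The limits are $\sqrt VZ$ and $AD$, so $\varepsilon_N$ tends to $1/2$ and to $\mathbb P(D<0)$, respectively.

Finally, with positive probability all the other spins in a given box around the origin are opposite to $\xi_0$. Therefore

$$\mathbb P(D<-t)>0\qquad\text{for every }t<\chi-1.\tag{A5}$$

## Appendix B: Detailed computations for error-free storage

Here we prove Theorems 1(b) and 2(b).

### Even $p\ge4$

Suppose $K\le(1-\delta)N^{p/2}/(A(\chi-1))$. Since $|u_i|\le\chi-1$, Lemma 1 gives $\mathbb E[\Delta_i^\nu\mid\xi^\nu]\ge\delta-o(1)$ for typical $\xi^\nu$. By (A1), the fluctuation about this mean is $O(N^{-(p-2)/4})$ in every $L^k$. A union bound over $i$ and $\nu$ shows that all the patterns are stored w.h.p.

Above the threshold, pass to a subsequence on which $K/N^{p/2}$ converges in $(0,\infty]$. By Appendix A and (A5), $\varepsilon_N$ has a positive limit.

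### Storage for $p=2$ and odd $p$

Let $K\le N^q/(2\gamma V\ln N)$ with $\gamma>0$ fixed, and condition on a typical $\xi^\nu$. The drift in (2) is zero for odd $p$, and $O(K/N)=o(1)$ for $p=2$.

Replace $Y_i^\mu$ by zero when $|Y_i^\mu|>N^{1/8}$. The probability that any term changes, and the change in the mean, are both $O(N^{-k})$ for every $k$. Bernstein's inequality gives

$$\mathbb P(\Delta_i^\nu\le0\mid\xi^\nu)\le\exp\left(-\frac{(1-o(1))N^q}{2K(V+o(1))+cN^{q/2+1/8}}\right)+O(N^{-k})\le N^{-\gamma+o(1)}.$$

A union bound over the $N$ sites shows that $\xi^1$ is stored w.h.p. if $\gamma>1$. A union bound over the $NK\le N^p$ pairs $(i,\nu)$ shows that all the patterns are stored w.h.p. if $\gamma>p$.

### Failure for $p=2$ and odd $p$

Let $K\ge N^q/(2\gamma V\ln N)$, with $\gamma<1$ in the case of one pattern and $\gamma<p$ in the case of all patterns. If $K>N^q$ along a subsequence, Appendix A gives a positive density of faults. We may therefore assume $K\le N^q$. Put $T=\sqrt{2K\ln N}$, so that $N^{q/2}\le\sqrt{\gamma V}\,T$.

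**Step 1: a sparse set of independent neurons.** Fix a small $\eta>0$. Choose a set $I$ of $\lceil N^{1-\eta}\rceil$ sites at mutual distances greater than $\ln^2N$. Let $B$ consist of the sites at distance greater than $\ln^2N$ from $I$. Then $|\Lambda\setminus B|\le N^{1-\eta/2}$ for large $N$.

For $\mu\ne\nu$, put $a_{\mu\nu}=H_N(S_B^\mu(\xi^\nu))$. By (A4), for $i\in I$ the difference $Y_i^\mu(\xi^\nu)-\xi_i^\mu a_{\mu\nu}$ is $O(N^{-\eta/4})$ in every $L^k$. Its mean given $\xi^\nu$ is zero for odd $p$, and $O(N^{-1/2})$ for $p=2$. By (A1), w.h.p. the sum of these differences over $\mu$ is $O(\sqrt K)=o(T)$, for all $i\in I$ and all $\nu$.

By (A2), $|\langle\xi_if\rangle|\le cNe^{-c'\ln^2N}$ for every function $|f|\le1$ of the spins in $(B\cup I)\setminus\{i\}$. Replacing $\xi_i$ by an independent fair sign therefore changes the law of the spins in $B\cup I$ by at most this amount in total variation.

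The total cost over all $i\in I$ and $\mu\le K$ is $o(1)$. For events that depend only on the spins in $B\cup I$, we may thus assume that the $\xi_i^\mu$, $i\in I$, are i.i.d. fair signs independent of $(a_{\mu\nu})$.

**Step 2: common and individual noise.** Set

$$b=\mathbb E\,\mathrm{He}_q(\sqrt{1+g}\,Z)\ge0,\qquad w=\sqrt{V-b^2}>0.$$

We shall need the inequality

$$pb^2\le V.\tag{B1}$$

For $p=2$ we have $b=0$. For odd $p$ we have $b^2=((q-1)!!)^2g^q$, and (3) gives $V\ge(2q-1)!!\,g^q$. Hence

$$\frac V{b^2}\ge\frac{q+1}1\cdot\frac{q+3}3\cdots\frac{2q-1}{q-1}\ge p.$$

Let $r_{\mu\nu}=(a_{\mu\nu}-b)/w$ for $\mu\ne\nu$, and $r_{\nu\nu}=0$. Condition on a typical pattern or pair, and apply (G) and (A1). W.h.p., uniformly in $\nu\ne\rho$, we get $\max_\mu|r_{\mu\nu}|\le N^{1/8}$ and

$$\sum_\mu r_{\mu\nu}=o(K),\qquad\sum_\mu r_{\mu\nu}^2=K+o(K),\qquad\sum_\mu r_{\mu\nu}r_{\mu\rho}=o(K).\tag{B2}$$

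Define $U_i=T^{-1}\sum_\mu\xi_i^\mu$ and $R_i^\nu=T^{-1}\sum_\mu r_{\mu\nu}\xi_i^\mu$. By (2) and Step 1, w.h.p.

$$T^{-1}N^{q/2}\Delta_i^\nu\le\sqrt{\gamma V}+\xi_i^\nu\,(bU_i+wR_i^\nu)+o(1)\qquad\text{for all }i\in I\text{ and all }\nu.\tag{B3}$$

The term $U_i$ is common to all the patterns. The noise thus has the two-level structure of the generalized random energy model [19], and we control the two levels separately.

**Step 3: existence of a fault.** Condition on a matrix $(r_{\mu\nu})$ with the properties above. Expanding $\ln\cosh$ and using (B2), we find for every $t\in\mathbb R^3$

$$\frac1{\ln N}\ln\mathbb E\exp\Big[\ln N\,\big(t_1U_i+t_2R_i^\nu+t_3R_i^\rho\big)\Big]\to\frac{|t|^2}4.$$

By the Gärtner–Ellis theorem, $(U_i,R_i^\nu,R_i^\rho)$ satisfies a large deviation principle with speed $\ln N$ and rate function $z\mapsto|z|^2$. This holds along every sequence of admissible matrices and indices, so the estimates below are uniform. Conditioning on $\xi_i^\nu=-1$ does not alter the limit.

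Choose $\gamma'>\gamma$, still below $1$ or $p$ respectively. Let $(x,y)=\sqrt{\gamma'/V}\,(b,w)$, so that $x^2+y^2=\gamma'$ and $bx+wy=\sqrt{\gamma'V}$. By (B3), the event

$$E_i^\nu=\{\xi_i^\nu=-1,\ U_i>x,\ R_i^\nu>y\}$$

forces a fault. The large deviation principle gives, for $\nu\ne\rho$,

$$\mathbb P(E_i^\nu)=N^{-\gamma'+o(1)},\qquad\mathbb P(E_i^\nu\cap E_i^\rho)\le N^{-x^2-2y^2+o(1)}.$$

Events attached to different sites of $I$ are independent. If $\gamma'<1$, take $\eta<1-\gamma'$. Then w.h.p. some $E_i^1$ occurs, and $\xi^1$ is not stored.

If $\gamma'<p$, the second moment inequality gives

$$\mathbb P\Big(\bigcup_\nu E_i^\nu\Big)\ge N^{-o(1)}\min\{KN^{-\gamma'},N^{-x^2}\}=N^{-\theta-o(1)},\qquad\theta=\max\{\gamma'-q,\ \gamma'b^2/V\}.$$

By (B1), $\theta<1$. Take $\eta<1-\theta$. Then w.h.p. some $E_i^\nu$ occurs, and not all the patterns are stored. ∎

## Appendix C: Detailed computations for the iterated dynamics

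Write $S=S_\Lambda$. For $\sigma,\tau\in\{-1,0,1\}^\Lambda$, let $\Theta=1+|S(\sigma)|+|S(\tau)|$. By (A4), there is $c_1>0$ such that $\langle\Theta^{2p}e^{c_1\Theta^2}\rangle$ is uniformly bounded.

Suppose that a function $X$ of $\xi$ and a number $\theta>0$ satisfy $|X|\le c_0\Theta^p$ and $\theta|X|\le c_1\Theta^2$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\langle e^{\theta X}\rangle\le e^{\theta\langle X\rangle+c\theta^2}$. For at most $K$ independent copies of $X$, it follows that

$$\mathbb P\Big(\sum_\mu(X_\mu-\langle X\rangle)\ge t\Big)\le e^{-\theta t+c\theta^2K}.\tag{C1}$$

### Proof of Theorem 3(a)

We use the energy barrier method of [3,7]. As in Sec. II, the sum of $N^{-p/2}\prod_a\xi_{j_a}\sigma_{j_a}$ over $p$ distinct sites equals $G_N(S(\sigma))$. Here $G_N$ is an odd polynomial of degree $p$ with bounded coefficients. Single-neuron updates never increase the energy $\mathcal H(\sigma)=-\sum_\mu G_N(S^\mu(\sigma))$.

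Condition on $\tau=\xi^\nu$, and fix $\sigma$ at distance $\lfloor\delta N\rfloor$ from $\tau$. Pattern $\nu$ contributes

$$N^{p/2}\big(1-(1-2\delta)^p+o(1)\big)>\delta N^{p/2}$$

to $\mathcal H(\sigma)-\mathcal H(\tau)$. For the other patterns, take

$$X=\big[G_N(S(\sigma))-G_N(S(\tau))\big]\,\mathbf 1\{|S(\tau)|\le\delta\sqrt N\}.$$

The indicator does not depend on $\sigma$. By (A4), w.h.p. it equals one for all pairs of distinct patterns.

The variable $X$ is odd in $\xi$, so it is centred. Where $X\ne0$ we have $\Theta\le5\delta\sqrt N$. Since $p\ge3$, the choice $\theta=\delta^{-1/2}N^{1-p/2}$ is allowed for small $\delta$. Then (C1) gives

$$\mathbb P\Big(\sum_{\mu\ne\nu}X_\mu\ge\delta N^{p/2}\Big)\le\exp\big(-\sqrt\delta\,N+c\alpha N/\delta\big).$$

There are at most $K(e/\delta)^{\delta N}$ pairs $(\nu,\sigma)$. The union bound tends to zero if $\delta\ln(e/\delta)\le\sqrt\delta/4$ and $c\alpha\le\delta^{3/2}/4$.

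Thus w.h.p. each pattern is surrounded by a sphere of strictly higher energy, which the dynamics cannot reach. ∎

### Proof of Theorem 3(b)

Let $J=\{i:\xi_i^1u_i(\xi^1)<-(\chi-1)/2\}$. By Appendix A and (A5), w.h.p. $\xi^1$ is typical and $|J|\ge c_2N$. Condition on such a pattern.

If $\sigma$ is within distance $\delta N$ of $\xi^1$, then

$$\frac1N\sum_{i\in J}\sigma_iu_i(\sigma)\le-\frac{c_2(\chi-1)}2+4\chi\delta,\qquad g_\sigma\ge g-4\chi\delta-o(1).$$

Put $X=N^{-1/2}\sum_{i\in J}\sigma_iY_i(\sigma)$. For small $\delta$, Lemma 1 gives $\langle X\rangle\le-c_3<0$, uniformly in $\sigma$.

With $\tau=\sigma\mathbf 1_J$, Taylor's formula gives $X=S(\tau)H_N(S(\sigma))+O(\Theta^{q-1})$. Hence $|X|\le c_0\Theta^p$. Since $\Theta\le3\sqrt N$, we may apply (C1) with $\theta$ a small multiple of $N^{1-p/2}$. This yields

$$\mathbb P\Big(\sum_{\mu\ge2}X_\mu\ge-c_3(K-1)/2\Big)\le\exp\big(-cKN^{1-p/2}\big)=o(2^{-N}).$$

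By a union bound, w.h.p. every such $\sigma$ satisfies

$$\sum_{i\in J}\sigma_ih_i(\sigma)\le N-\tfrac12c_3(K-1)N^{1-p/2}<0.$$

No such $\sigma$ is a fixed point. ∎

## Appendix D: Detailed computations for two-dimensional patterns

Let $d=2$. Until the last subsection, let $\beta=\beta_c$ and $\ell=N^{-1/8}=L^{-1/4}$. Write $\phi$ for the critical FK measure, so that $\phi(0\leftrightarrow x)=C(x)$, and let $B_R=[-R,R]^2$. We use three known results.

**(F1)** $c(1+|x|)^{-1/4}\le C(x)\le c'(1+|x|)^{-1/4}$ [20,21].

**(F2)** Uniformly in $R$ and in the boundary conditions, the annulus $B_{2R}\setminus B_R$ contains an open circuit around $B_R$ with probability at least $c$. With probability at least $c$, no open path crosses the annulus [21].

**(F3)** Suppose that a multilinear polynomial of degree $r$ in independent fair signs has $k$ monomials of degree $r$ on disjoint sets of variables, each with coefficient at least $1$ in absolute value. Then it lies in a given open interval of length $1$ with probability at most $ck^{-1/(r2^{r+1})}$ [22].

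Fact (F2) has two standard consequences. First, all clusters are finite. Second, an increasing event in $B_R$ has the same probability, up to constant factors, under all boundary conditions on $B_{2R}$. The second follows by conditioning on the outermost open circuit in the annulus. We refer to it as *mixing*.

Put $\sigma=\xi^1$ and $X_i(\sigma)=N^{-q/2}Y_i(\sigma)$. The crosstalk is $\tilde h_i(\sigma)=\sum_{\mu\ge2}X_i^\mu(\sigma)$. Set

$$M_i=\langle X_i(\sigma)\rangle,\qquad v_i=\langle X_i(\sigma)^2\rangle,\qquad\lambda=K/N^{\kappa_p}.$$

Both $M_i$ and $v_i$ are functions of $\sigma$. Norms below include the average over $\sigma$.

### Proof of Theorem 4(a,b)

By (F1), $\sum_{y\in\Lambda}C(x-y)^2\le cN\ell^2$ for $x\in\Lambda$. Let $m_i=N^{-1}\sum_{j\ne i}\xi_j\sigma_j$. Inequality (1) gives

$$\mathbb E\,m_i^{2k}\le N^{-2k}\sum_{x_1,\dots,x_{2k}\in\Lambda}\langle\xi_{x_1}\cdots\xi_{x_{2k}}\rangle^2\le c_k\ell^{2k}.$$

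Since $|X_i|\le c(|m_i|+N^{-1/2})^q$, we obtain

$$\|m_i\|_k\le c_k\ell,\qquad\|X_i\|_k\le c_k\ell^q.\tag{D1}$$

For odd $p$, $M_i=0$. For even $p$,

$$M_i=N^{-q}\sum^*_{j_1,\dots,j_q}\langle\xi_i\xi_{j_1}\cdots\xi_{j_q}\rangle\,\sigma_{j_1}\cdots\sigma_{j_q}.\tag{D2}$$

Expand $\mathbb EM_i^{2k}$. Apply the upper bound in (1) to the $2k$ correlations of $\xi$ and to the correlation of $\sigma$, and then drop the distinctness constraints. We obtain a bounded number of diagrams, each with $k(p+q)$ edges and with every summed vertex of degree two.

Each diagram factorizes into cycles and paths from $i$ to $i$, all with at least two edges. Let $\mathsf C=(C(x-y)/N)_{x,y\in\Lambda}$. Its rows have Euclidean norm at most $c\ell/\sqrt N$, so its Hilbert–Schmidt norm is at most $c\ell$.

A cycle with $n\ge2$ edges contributes $\operatorname{tr}\mathsf C^n\le(c\ell)^n$. A path with $n\ge2$ edges contributes $N(\mathsf C^n)_{ii}\le(c\ell)^n$. Hence

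$$\|M_i\|_{2k}\le c_k\ell^{q+1/2}.\tag{D3}$$

For odd $p$ we have $\lambda=K\ell^{2q}$. For even $p$ we have $\lambda=K\ell^{q+1/2}\ge K\ell^{2q}$. In both cases (A1), (D1) and (D3) give

$$\|\Delta_i^\nu-s_N\|_k\le c_k(\sqrt\lambda+\lambda).$$

If $\lambda\to0$, then $\mathbb E\varepsilon_N\to0$, which proves (b). If $\lambda\le N^{-\delta}$, Markov's inequality with large $k$ and a union bound over $(i,\nu)$ prove (a). ∎

### Anti-concentration

The critical magnetization is carried by FK clusters of size $L^{15/8}$ [23]. We need the following form of this fact.

**Lemma 2.** *For every $k\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. For large $L$, with probability at least $1-\eta$, the box $\Lambda$ contains $k$ distinct FK clusters of size at least $\delta L^{15/8}$.*

*Proof.* Take $x=(5R,0)$. By (F1) and mixing,

$$cR^{-1/4}\le\phi(0\leftrightarrow x)\le c'\phi(0\leftrightarrow\partial B_R)^2.$$

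Hence $\phi(0\leftrightarrow\partial B_R)\ge cR^{-1/8}$.

If $B_{2R}\setminus B_R$ contains an open circuit around $B_R$, let $W$ be the number of sites of $B_R$ connected to $\partial B_{2R}$. Otherwise let $W=0$. By FKG and (F2), $\mathbb EW\ge cR^{15/8}$. All the sites counted by $W$ are connected to each other inside $B_{2R}$, so

$$\mathbb EW^2\le\sum_{x,y\in B_R}C(x-y)\le c'R^{15/4}.$$

By the Paley–Zygmund inequality, the increasing event $\{W\ge cR^{15/8}\}$ has probability bounded below. By mixing, this remains true given any configuration outside $B_{4R}$.

Given also the configuration in $B_{2R}$, with probability at least $c$ no open path crosses $B_{4R}\setminus B_{2R}$. Whatever the outside configuration, $B_{4R}$ thus contains an entire cluster of size at least $cR^{15/8}$ with probability at least some $c_0>0$.

For $R=\lfloor L/(10n)\rfloor$, the box $\Lambda$ contains $n^2$ disjoint translates of $B_{4R}$. The number of them that contain such a cluster dominates a binomial variable with parameters $(n^2,c_0)$. It remains to take $n$ large. ∎

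**Lemma 3.** *Fix $r\ge1$. Let*

$$f(\sigma)=N^{-r}\sum_{x\in(\Lambda\setminus\{i\})^r}w(x)\,\sigma_{x_1}\cdots\sigma_{x_r},$$

*where the weights are deterministic and $w(x)\ge1$ whenever $x_1,\dots,x_r$ are distinct. Then*

$$\lim_{\delta\to0}\limsup_{L\to\infty}\sup_{i,w}\mathbb P\big(|f(\sigma)|\le\delta\ell^{r/2}\big)=0.$$

*Proof.* Given the clusters, $f$ is a multilinear polynomial of degree at most $r$ in their signs. A monomial on $r$ distinct clusters receives contributions only from tuples with one point in each of them. Its coefficient is therefore at least $N^{-r}$ times the product of their sizes in $\Lambda\setminus\{i\}$.

Apply Lemma 2 with $kr$ clusters, and note that $L^{15/8}=N\ell^{1/2}$. With probability at least $1-\eta$, there are $k$ disjoint monomials of degree $r$ with coefficients at least $(\delta/2)^r\ell^{r/2}$. Now apply (F3), with $k$ large and $\eta$ small. ∎

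### Proof of Theorem 4(c)

Let $\lambda\to\infty$. Put $t=\lambda$ for even $p$, and $t=\sqrt\lambda$ for odd $p$.

**Step 1: the crosstalk is of order $t$.** We claim that

$$\lim_{\delta\to0}\limsup_{L\to\infty}\max_i\mathbb P\big(|\tilde h_i(\sigma)|\le\delta t\big)=0.\tag{D4}$$

By (1) and (F1), every correlation of $2k$ spins in $\Lambda$ is at least $(c\ell)^k$.

Let $p$ be even. The weights in (D2) are at least $c\ell^{p/2}$. By Lemma 3 with $r=q$, for small $\delta$ we have $|M_i|\ge\delta\ell^{q+1/2}$ with probability close to one. By (A1) and (D1), $\|\tilde h_i-(K-1)M_i\|_2\le c\sqrt\lambda=o(t)$. This proves (D4).

Let $p$ be odd. Expanding the square, we see that $v_i/(c\ell^q)$ has the form required in Lemma 3 with $r=2q$. Together with (D1), this shows that for small $\delta$, with probability close to one,

$$v_i\ge\delta\ell^{2q},\qquad\langle|X_i|^3\rangle\le\ell^{3q}/\delta.$$

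For such $\sigma$, the Berry–Esseen theorem gives

$$\mathbb P\big(|\tilde h_i|\le\delta t\mid\sigma\big)\le c\sqrt\delta+c\delta^{-5/2}K^{-1/2}.$$

Since $K\to\infty$, this proves (D4).

**Step 2: its sign is uncorrelated with the pattern.** The signal is at most $1=o(t)$. By (D4), it is therefore enough to prove that $N^{-1}\sum_i\zeta_i\to0$ in probability, where $\zeta_i=\sigma_i\operatorname{sign}\tilde h_i(\sigma)$.

Fix $R$. For a deterministic set $E\subset i+B_R$, let $\sigma^E$ be $\sigma$ with the spins in $E$ reversed. This changes every overlap $m_j$ by at most $2|E|/N$. The mean value theorem and (D1) give

$$\|X_j(\sigma^E)-X_j(\sigma)\|_2\le c_RN^{-1}\ell^{q-1}.$$

Summing over $\mu$ multiplies this bound by at most $K$. For odd $p$ the factor is only $\sqrt K$, because the differences are centred and independent given $\sigma$. In both cases, uniformly in $j$,

$$\|\tilde h_j(\sigma^E)-\tilde h_j(\sigma)\|_2\le c_RN^{-1}\ell^{-3/2}\,t=o(t).\tag{D5}$$

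Now reverse the sign of the FK cluster of $i$ in $\sigma$. This operation preserves the joint law of the patterns. Suppose that $j\notin i+B_R$ and that the cluster lies in $i+B_R$. Then $\sigma_i$ is reversed and $\sigma_j$ is not.

There are only boundedly many sets $E\subset i+B_R$. By (D4) and (D5), the signs of $\tilde h_i$ and $\tilde h_j$ are therefore unchanged, except on an event of probability $o(1)$. Outside that event, $\zeta_i\zeta_j$ changes sign. Hence, uniformly in such pairs $i,j$,

$$|\mathbb E\,\zeta_i\zeta_j|\le\phi(0\leftrightarrow\partial B_R)+o(1).$$

Letting $L\to\infty$ and then $R\to\infty$ gives $\mathbb E\big(N^{-1}\sum_i\zeta_i\big)^2\to0$. ∎

### Proof of Theorem 5

For $\beta>\beta_c$, the free state is the even mixture of the plus and minus states [24]. Write $\xi^\mu=e_\mu\omega^\mu$, where the $e_\mu$ are fair signs and the $\omega^\mu$ are independent samples of the plus state. That state has mean $m$ and satisfies FKG, and its truncated correlations tend to zero [14].

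The overlap of two distinct patterns is therefore $e_\mu e_\nu m^2+o(1)$ in probability. Since overlaps are bounded,

$$\max_i\big|X_i^\mu(\xi^\nu)-\xi_i^\mu(e_\mu e_\nu)^qm^{2q}\big|\to0\quad\text{in }L^2.\tag{D6}$$

If $(K-1)m^{2q}<1$, then $K$ is bounded, and (D6) shows that w.h.p. the signal exceeds the crosstalk at every site of every pattern.

For the converse, we may pass to a subsequence on which $K$ is constant or tends to infinity.

*Constant $K$.* Since $m<1$, a positive fraction of the sites satisfy $\xi_i^1\xi_i^\mu(e_1e_\mu)^q=-1$ for all $2\le\mu\le K$. At these sites, $\Delta_i^1=1-(K-1)m^{2q}+o(1)<0$.

*$K\to\infty$ and $p$ even.* By (D6) and the law of large numbers, $h_i(\xi^1)/K\to e_1m^{2q+1}$ in $L^1$, uniformly in $i$. Hence $\varepsilon_N\to(1-m)/2>0$.

*$K\to\infty$ and $p$ odd.* Let $Z_i=K^{-1/2}\sum_{\mu\ge2}\xi_i^\mu$. Given $\xi^1$, the errors in (D6) at a site are centred and independent over $\mu$. Thus $K^{-1/2}h_i(\xi^1)-m^{2q}Z_i\to0$ in $L^2$, uniformly in $i$. Since $Z_i$ is asymptotically standard Gaussian, in probability

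$$1-2\varepsilon_N=\frac1N\sum_i\xi_i^1\operatorname{sign}Z_i+o(1).$$

Given $e_1$ and $(Z_i)$, this average has mean at most $m$. The covariances of $\omega^1$ are nonnegative, so its variance is at most that of $N^{-1}\sum_i\omega_i^1$, which tends to zero. Hence $\varepsilon_N\ge(1-m)/2-o(1)$ w.h.p. ∎
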